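# Online Learning with Reversibly Partitioning Experts: Competing with the Best Cell in Hindsight without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stochastically partitioning experts problem, random cuts divide a $d$-dimensional cube into cells, each cell is an expert, and losses are adversarial. Sublinear regret against the best cell in hindsight is possible for independent cuts and impossible for adversarial ones. We show that time reversibility can replace independence. Let the cuts be any function of an unknown stationary reversible Markov chain, with no assumption on its mixing time, its transition density or its number of states. For every o-minimal family of cuts, including hyperplanes, polynomial surfaces and neural networks of a fixed architecture, a variant of Hedge has regret $O(T^{1-c})$, where $c>0$ depends only on $d$. The adversary may see all cuts in advance. For the original axis-parallel model, the minimax regret is $\min\{T,\sqrt d\,T^{5/6}\}$ up to a factor $O(\log^2T)$. Thus regret near $\sqrt T$ is unattainable against this benchmark, even for a learner that knows the chain.

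## 1 INTRODUCTION

In prediction with expert advice, a learner repeatedly spreads a unit of probability over $N$ experts, sees a loss in $[0,1]$ for each, and pays the average. The Hedge algorithm of Freund and Schapire [1997] has regret $O(\sqrt{T\log N})$ over $T$ rounds. Gofer et al. [2013] allowed experts to split into clones during play. If an adversary controls the splitting and creates $N$ experts, the regret grows to $\sqrt{TN}$, so one split per round already prevents learning.

Datta et al. [2025] introduced a geometric model in which randomness removes this obstacle. In each round an i.i.d. point is drawn from a cube, and the cube is cut along the axis-parallel hyperplanes through that point. The resulting cells are the experts. For fixed dimension they gave an $O(\sqrt{T\log T})$ bound on the regret against the best final cell.

Their argument uses the fact that all orderings of the points are equally likely. We ask how much of this symmetry is needed. Stationarity is not enough (Remark 1), and bounds based on mixing say nothing once the mixing time exceeds $T$. We prove that it suffices for the cuts to come from a Markov chain that looks the same when run backward.

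The main difficulty is the benchmark. The best cell depends on the whole trajectory, and a slowly moving chain can resolve cells that its stationary law hardly sees. We therefore cannot fix a comparator, or a small net of comparators, in advance. Our proof instead grows independent branches of the chain from the trajectory and lets the hindsight comparator order the cuts on them. We show that the law of this order hardly depends on which vertex of the resulting tree is the root. This invariance forces most cuts to be predictable.

### 1.1 MOTIVATING APPLICATIONS

**Hierarchical inference on streams:** An edge device offloads a sample when its confidence score falls below a learned threshold. Datta et al. [2025] treat the scores as independent. Scores computed from video or sensor data may remain correlated throughout a deployment. Gaussian first-order autoregressions, Langevin dynamics and random walks on undirected graphs are reversible models of such drift.

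**Learned rejection rules:** A detector of out-of-distribution samples may apply a linear rule or a small network to a feature vector. Each sample then cuts the parameter space along an oblique or curved surface. Our general theorem covers these cuts. Online classification with adversarial labels is the special case in which a cell's loss depends only on its side of the latest cut.

### 1.2 OUR CONTRIBUTIONS

The upper bounds below hold uniformly over all stationary reversible chains. Regret is measured against the best cell in hindsight.

– For every o-minimal family of cuts in dimension $d$, the algorithm Hedge-S has expected regret $O(T^{1-c_d/2}\sqrt{\log T})$, where $c_d=160^{-d}$ (Theorem 4.2).

– For axis-parallel cuts, Hedge-S has regret $O(\sqrt d\,T^{5/6}\log^2T)$. On some chain, every learner has regret $\Omega(\min\{T,\sqrt d\,T^{5/6}\})$ (Theorem 5.3).

– As a by-product, the worst-case expected height of a binary search tree whose $T$ keys arrive along a reversible chain is $T^{2/3}$ up to logarithmic factors (Remark 3).

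We do not determine the optimal exponent for general cuts.

## 2 RELATED WORK

Lazaric and Munos [2012] studied i.i.d. features with adversarial labels. Wu et al. [2023] allowed the labels to depend on the entire feature sequence and introduced stochastic sequential covers to bound the resulting regret. Wu and Szpankowski [2026] obtained covers of optimal order for all VC classes under exchangeable features. We use the regret notion of these last two papers, and our Proposition 4.3 supplies such a cover without exchangeability.

Quantitative results for dependent data usually require mixing or a spectral gap [Agarwal and Duchi, 2013, Dudík et al., 2020]. So does the analysis of incremental geometric algorithms in Markov order by Chazelle and Mulzer [2009]. Blanchard [2025] obtained regret $\tilde O(\sqrt{\mathrm{VC}\cdot T/\sigma})$ against the best hypothesis in hindsight when conditional densities are bounded by $1/\sigma$. Voitovych et al. [2026] handled general processes given a simulator. Ergodicity gives uniform convergence for VC classes, but without a rate [Adams and Nobel, 2010]. Aldous and Vazirani [1995] initiated the study of learning a fixed target along a random walk.

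Several of our tools are borrowed. Dividing an expert's weight among its clones is due to Gofer et al. [2013], and our switching prior is that of Herbster and Warmuth [1998]. Conditionally independent copies are used as in Rakhlin et al. [2011]. Splitting a path at its extreme point goes back to Sparre Andersen [1953]. The idea of bounding the behavior of all reversible chains at once underlies the Markov type of Ball [1992]. The lower bound uses a Ramsey argument in the style of Moran et al. [1985], for which Gravin et al. [2023] give quantitative constructions. It also uses a driftless walk on homeomorphisms of the line, of the kind studied by Deroin et al. [2013].

## 3 REVERSIBLY PARTITIONING EXPERTS SETTING

Let $\mathbb B=[0,1]^d$. A *cut rule* is a map $\phi$ from $\mathbb R^q\times\mathbb R^d$ to a finite set of labels. A *cut* $x\in\mathbb R^q$ gives the point $w$ the label $\phi(x,w)$. The axis-parallel rule of Datta et al. [2025] is $\phi(x,w)=(\mathbb 1\{w_j\ge x_j\})_{j\le d}$.

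The cut in round $t$ is $X_t=\xi(Z_t)$. Here $\xi$ is measurable and $(Z_t)$ is a stationary reversible Markov chain on a standard Borel space. The learner knows $\phi$ and $T$, but neither $\xi$ nor the chain, and it does not observe $Z_t$.

Two points of $\mathbb B$ lie in the same *cell* in round $t$ if each of $X_1,\dots,X_t$ gives them the same label. Let $\mathcal B_t$ be the set of cells. After seeing $X_t$, the learner chooses a distribution $\boldsymbol p_t$ on $\mathcal B_t$. It then sees $\boldsymbol l_t\in[0,1]^{\mathcal B_t}$ and pays $\langle\boldsymbol p_t,\boldsymbol l_t\rangle$. A new cell inherits the cumulative loss of its parent. Write $L_t(i)$ for the cumulative loss of cell $i$ and $L_T$ for that of the learner. The *sample-path regret* and the *expected regret* are

$$\hat R_T=\sup_{\boldsymbol l_1,\dots,\boldsymbol l_T}\Big(L_T-\min_{i\in\mathcal B_T}L_T(i)\Big),\qquad R_T=\mathbb E[\hat R_T].$$

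We call a rule *tame* if it is definable in an o-minimal expansion of the real field. This includes every rule given by a fixed formula built from arithmetic, exponentials, comparisons and real quantifiers [Wilkie, 1996]. We use three standard facts [van den Dries, 1998]:

1. Definable sets are Borel and are closed under first-order operations.
2. In a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded.
3. A point can be chosen definably from each nonempty member of a definable family.

**Remark 1:** Reversibility cannot be dropped. Draw $w$ uniformly from $[0,1]$, and let the chain cycle, from a uniform start, through the first $T$ points of the bisection search for $w$. Charge a cell for disagreeing with $w$ on the current cut. Until the cycle wraps around, each label of $w$ is a fresh fair bit. Thus every learner has $R_T\ge T/4$ on one of these chains.

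**Remark 2:** Tameness cannot be replaced by a bound on the VC dimension. In a cubic graph of girth above $4T$, let the experts be the paths with at most $T$ edges. Let a vertex label a path by membership. The VC dimension is 2. Let $v_t$ be the stationary simple random walk and $X_t$ a uniform neighbor of $v_t$. Charge for disagreeing with the shortest path $w$ from $v_1$ to $v_{T+1}$.

At the first visit to a vertex, the branches leading away from $v_1$ are symmetric given the past. If $X_t$ lies in one of them, it belongs to $w$ with conditional probability $p\le1/2$, so the learner pays at least $p$. The regret is therefore at least a third of the expected length of $w$, and hence at least $T/9$.

## 4 THE HEDGE-S ALGORITHM: REGRET ANALYSIS

A *splitting scheme* assigns masses $\pi_t(i)>0$ to the cells $i\in\mathcal B_t$, using only $X_1,\dots,X_t$. We require that $\pi_0(\mathbb B)=1$ and that the masses of a cell's children sum to at most the mass of that cell.

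**Algorithm 1** Hedge-S

1: **Input:** a splitting scheme and a learning rate $\eta$.
2: **for** $t=1,\dots,T$ **do**
3: &emsp; Observe $X_t$, and compute $\mathcal B_t$ and $\pi_t$.
4: &emsp; Play $p_t(i)\propto\pi_t(i)e^{-\eta L_{t-1}(i)}$ and observe $\boldsymbol l_t$.
5: **end for**

**Theorem 4.1.** *Let $\Lambda=\max_{i\in\mathcal B_T}\log(1/\pi_T(i))$. Hedge-S satisfies $\hat R_T\le\eta T/8+\Lambda/\eta$. In particular, if $\mathbb E\Lambda\le\bar\Lambda$ and $\eta=\sqrt{8\bar\Lambda/T}$, then $R_T\le\sqrt{T\bar\Lambda/2}$.*

*Proof.* Let $W_t=\sum_{i\in\mathcal B_t}\pi_t(i)e^{-\eta L_t(i)}$. Splitting does not increase the total weight, so Hoeffding's lemma gives $\log(W_t/W_{t-1})\le-\eta\langle\boldsymbol p_t,\boldsymbol l_t\rangle+\eta^2/8$. Sum over $t$, and use $W_0=1$ and $\log W_T\ge-\Lambda-\eta\min_iL_T(i)$. □

This standard bound reduces the problem to finding a scheme under which *every* cell keeps enough mass. We build one from regions with short descriptions.

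A *template* is a definable family of sets $\Delta(x_1,\dots,x_\kappa)\subseteq\mathbb R^d$. Given a finite list of templates, a *name* consists of a template and times $t_1,\dots,t_\kappa$. Its *region* is $\Delta(X_{t_1},\dots,X_{t_\kappa})$, and it is *available* from time $\max_jt_j$ on. The *representative* of a region is a definably chosen point of it, or the origin if the region is empty. A cut $x$ *crosses* a region if $\phi(x,\cdot)$ is not constant there.

Let $M_n(w)$ be the least number of intervals in a partition of $\{1,\dots,n\}$ with the following property. Each interval $[a,a']$ has a region that is available at time $a$, contains $w$, and is crossed by none of $X_a,\dots,X_{a'}$. Put $M_n=\sup_wM_n(w)$. We always include the templates $\{w:\phi(x,w)=y\}$, so $M_n\le n$.

In this section and in Appendices A and B, $C$ denotes a constant that may depend on the definable families involved, but never on the chain.

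**Theorem 4.2.** *For every tame rule in dimension $d$, there are a splitting scheme and a learning rate such that, for every stationary reversible chain and $T\ge2$, Hedge-S satisfies*

$$R_T\le C\,T^{1-c_d/2}\sqrt{\log T},\qquad c_d=160^{-d}.$$

The proof is an induction on $d$, for which we need cuts attached to transitions. A *reversible source* is a sequence $X_1,X_2,\dots$ drawn independently given a stationary reversible chain $(Z_t)_{t\ge0}$, where the law of $X_t$ is a fixed symmetric function of $(Z_{t-1},Z_t)$.

**Proposition 4.3.** *For every tame rule in dimension $d$, there is a finite list of templates such that $\mathbb EM_n\le Cn^{1-c_d}$ for every reversible source and every $n$.*

*Proof of Theorem 4.2.* The pairs $(X_t,X_{t+1})$, each listed in random order, form a reversible source for the rule that reports both labels. A name built from such pairs is also a name built from single cuts. Treating round 1 as its own interval, we obtain $\mathbb EM_T\le CT^{1-c_d}$ for the observed cuts.

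There are $K\le T^C$ names. In round $t$, an available name predicts the label that $X_t$ gives its representative. The other names predict a fixed label. Draw a random sequence of names as follows: start uniformly, and in each later round redraw uniformly with probability $1/T$. Let $\pi_t(i)$ be the probability that this sequence predicts the labels of cell $i$ in all of the rounds $1,\dots,t$. This is a splitting scheme.

The labels of any $w$ are predicted by a sequence with at most $M_T$ constant pieces. That sequence has probability at least $e^{-1}(TK)^{-M_T}$. Hence $\Lambda\le1+M_T\log(TK)$, and Theorem 4.1 applies. □

The induction uses two lemmas. Both assume Proposition 4.3 in dimension $d$, and we write $c=c_d$. The first says that a region rarely crossed by sampled cuts is rarely crossed at all.

**Lemma 4.4.** *Fix a tame rule in dimension $d$. Suppose that each of $n\ge2$ steps presents a list of $s$ cuts, and that picking one cut from each list, uniformly and independently, yields a reversible source. There is a random $M'$ with $\mathbb EM'\le Cn^{1-c}$ such that, with probability at least $1-1/n$, the following holds for all $v\in\mathbb R^d$. The steps split into at most $M'$ intervals $[a,a']$. Each has a region that contains $v$, is named by cuts picked up to step $a$, and is crossed by some listed cut in at most $Cs\log n$ steps of $(a,a']$.*

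For real numbers $x_1,\dots,x_m$ and $u$, call $t$ an *approach* to $u$ if $x_t>u$ and no earlier $x_i$ lies in $(u,x_t]$. Let $H(x_1,\dots,x_m)$ be the maximum over $u$ of the number of approaches. The second lemma bounds this quantity for an order chosen in hindsight.

**Lemma 4.5.** *Let $g:\mathbb R^q\times\mathbb R^d\to\mathbb R$ be definable. If $m$ divides $n$ and $2\le m\le2n^{c/8}$, then every reversible source satisfies*

$$\mathbb E\sup_v\frac1n\sum_{\tau=0}^{n-1}H\big(g(X_{\tau+1},v),\dots,g(X_{\tau+m},v)\big)\le Cm^{19/20}.$$

These lemmas are proved in Appendices A and B.

*Proof of Proposition 4.3.* In dimension 0 we have $M_n=1$. Assume the claim in dimension $d$, and write a point of $\mathbb R^{d+1}$ as $w=(v,u)$ with $u\in\mathbb R$. We may assume that $n$ is large. Set $m=\lceil n^{c/8}\rceil$, and then round $n$ up to a multiple of $m$.

By fact 2, there are definable real functions $g_1,\dots,g_J$ of $(x,v)$ that list the breakpoints of $u\mapsto\phi(x,v,u)$, padded if necessary. There is also a finite-valued definable *type* of $(x,v)$ which, together with the signs of the numbers $u-g_j(x,v)$, determines $\phi(x,v,u)$. Let $\psi((x,x'),v)$ report the types of $(x,v)$ and $(x',v)$ and the signs of $g_j(x,v)-g_j(x',v)$ for all $j$. This is a tame rule in dimension $d$.

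Fix an offset $r\in\{0,\dots,m-1\}$, and divide $(r,r+n]$ into blocks of length $m$. Let each block present all $m^2$ ordered pairs of its cuts. A uniform pair from each block is a reversible source over the chain $(Z_{r+im})_i$, since reversing a block does not change its set of pairs. Apply Lemma 4.4 to $\psi$. Call a block *bad* for $v$ if it begins one of the resulting intervals, or if one of its pairs crosses the region of its interval. The expected maximum over $v$ of the number of rounds in bad blocks is at most $Cm^3n^{1-c}\log n$. We make each of these rounds, and each of the first $r$ rounds, an interval of its own.

Consider a round $t$ in a good block whose region is $R\ni v$. For each $j$, look at the values $g_j(X_i,v)$ in the block up to round $t$. Select the nearest value above $u$, the nearest below $u$, and one equal to $u$, when these exist. Break ties in favor of earlier rounds. Use the region of all $(v',u')$ such that $v'\in R$ and

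$$\operatorname{sign}(u'-g_j(X_i,v'))=\operatorname{sign}(u-g_j(X_i,v))\quad\text{for every selected }(i,j).$$

This region contains $w$, is available at time $t$, and comes from a fixed finite list of templates. The types, and the order of the values of each $g_j$, are constant on $R$. So the selected signs determine the signs for $X_t$, and $X_t$ does not cross the region.

Within the block, the selection for $j$ changes at most $H_j^++H_j^-+1$ times, where $H_j^\pm$ is the value of $H$ on the block's sequence $\pm g_j(X_i,v)$. We thus have a bound on $M_n(w)$ for every offset. Average these bounds over $r$, and apply Lemma 4.5 to each $\pm g_j$:

$$\mathbb EM_n\le m+Cm^3n^{1-c}\log n+C\frac nm\,m^{19/20}\le Cn^{1-c/160}.\qquad\square$$

## 5 AXIS-PARALLEL CUTS: THE MINIMAX REGRET

We now determine the exponent in the model of Datta et al. [2025]. In this section and in Appendix C, the constants $c,C>0$ are absolute and $T\ge4$. In the next two statements, $X_t=\xi(Z_t)$ is real.

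**Lemma 5.1.** *Let $\sigma_z$ be an atomless measure on $\mathbb R$ of mass at most $T^8$, depending measurably on the state $z$. Put $\|\sigma\|=\mathbb E\sigma_{Z_1}(\mathbb R)$. For $m\le T$, let $D(u)$ be the number of approaches to $u$ among $X_1,\dots,X_m$. Then*

$$\mathbb E\int D\,d\sigma_{Z_m}\le\Delta_m(\|\sigma\|+1),\qquad\text{where }\Delta_m=Cm^{2/3}\log^2T.$$

The proof is in Appendix C. Because the lemma allows arbitrary weights on the targets $u$, it can be iterated to control the worst target.

**Theorem 5.2.** *With probability at least $1-3T^{-2}$, we have $H(X_1,\dots,X_T)\le CT^{2/3}\log^4T$.*

*Proof.* We may assume that $T$ is a power of two. Let $b=6\log_2T$, and let $G$ be the least power of two that is at least $(2b)^{3/2}$. Choose $\epsilon>0$ so that, with probability at least $1-T^{-2}$, distinct values among $X_1,\dots,X_T$ differ by more than $\epsilon$. Call this event *separation*. Let $U_r$ be the uniform probability measure on $(X_r-\epsilon,X_r)$.

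Divide a time interval of length $n$ into $G$ equal blocks. Call a block *heavy* for $u$ if, taken on its own, it has at least $G\Delta_{n/G}$ approaches to $u$. Let $h_{i,r}(u)$ count the heavy blocks strictly between block $i$ and the block containing round $r$. For $0\le i\le G$, define

$$\Omega_i(du)=\sum_{r\text{ in blocks }i+1,\dots,G}2^{\min\{b,\,h_{i,r}(u)\}}\,U_r(du),\qquad a_i=\mathbb E\,\Omega_i(\mathbb R).$$

The measure $\Omega_i$ depends only on the rounds after block $i$, and its mass is at most $T^7$. Apply Lemma 5.1 to its conditional expectation given the last state of block $i$. This shows that the expected $\Omega_i$-mass of the points for which block $i$ is heavy is at most $(a_i+1)/G$. Hence

$$a_{i-1}+1\le(1+1/G)(a_i+1)+n/G.$$

Since $a_G=0$, we get $a_0\le e(n+1)$. By Markov's inequality, $\Omega_0(\mathbb R)<2^b$ with probability at least $1-T^{-3}$.

Suppose that this event and separation both hold. If the last approach to $u$ is $r$, then every point of $(X_r-\epsilon,X_r)$ has the same approaches as $u$. These points all have the same heavy blocks, and fewer than $b$ of them precede the block of $r$. Therefore

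$$H(\text{interval})\le G^2\Delta_{n/G}+b\max_{\text{blocks}}H\le Cn^{2/3}\log^4T+b\max_{\text{blocks}}H.$$

Recurse until the length is below $G$. At most $2T$ intervals occur, and $bG^{-2/3}\le1/2$. A union bound and a geometric sum complete the proof. □

**Theorem 5.3.** *The following hold for axis-parallel cuts in dimension $d$.*

*(i) Hedge-S, with equal splitting and a suitable $\eta$, has $R_T\le C\sqrt d\,T^{5/6}\log^2T$ for every stationary reversible chain. The same bound holds for $\hat R_T$ with probability at least $1-6dT^{-2}$.*

*(ii) There is a finite stationary reversible chain on which every learner, even one that knows the chain and $\xi$, has $R_T\ge c\min\{T,\sqrt d\,T^{5/6}\}$.*

The lower bound uses a finite chain that imitates a random walk on homeomorphisms of the line. It is constructed in Appendix D.

**Lemma 5.4.** *Let $S$ be a finite set of increasing bijections of $\mathbb R$ that is closed under inversion. Let $A\subset\mathbb R$ be finite, and let $\epsilon>0$. There is a finite stationary reversible chain whose states are strictly increasing maps $z:A\to(0,1)$, and whose transitions $z\to z'$ carry random labels $s\in S$, such that:*

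*(a) $z'(a)=z(s(a))$ whenever $a$ and $s(a)$ lie in $A$;*

*(b) the law of $(z,s)$ is within $\epsilon$ in total variation of the law in which $s$ is uniform and independent of $z$.*

*Proof of Theorem 5.3.* (i) The mass of a cell is halved whenever one of its $d$ sides is cut. Thus $\Lambda/\log2$ is at most the sum of $H$ over the $d$ coordinate sequences and their negatives. Apply Theorems 5.2 and 4.1.

(ii) We may assume that $T$ is large, since a single cut already forces constant regret. Put

$$k=\lceil T^{1/3}\rceil,\qquad n=\lfloor T/(4k)\rfloor,\qquad r=\lceil2\sqrt n\rceil+2.$$

By ignoring coordinates, we may also assume that $d\le k$.

**The maps.** Let $h$ satisfy $h(0)=0$ and $h(u+3)=h(u)+3$, with slope 2 on $[0,1]$ and slope $1/2$ on $[1,3]$. Let $S$ consist of the six maps $u\mapsto a+h^{\pm1}(u-a)$, for $a\in\{0,1,2\}$. Each moves points by at most 1. At the points $0,1,2$, the displacements of $h$ are $0,1,\frac12$, and those of $h^{-1}$ are $0,-\frac12,-1$. The mean displacement over $S$ therefore vanishes at the integers. It is linear between integers, so it vanishes everywhere.

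Color $[j,j+1)$ by $j\bmod3$. Each $s\in S$ maps its half-open intervals of slope $1/2$ onto one color class, which we call its *favored* color. For uniform $s$, the favored color is uniform. However, for every fixed $u$, the point $s(u)$ has the favored color with probability $2/3$.

**The chain.** Let $A$ contain the integers in $[-r,r]$ and all images of 0 under at most $n$ maps from $S$. Take $d$ independent copies $z^1,\dots,z^d$ of the chain in Lemma 5.4. Between rounds, with probability $1/k$, all copies make one transition. In each round, draw an integer $j$ uniformly from $[-r,r]$ and present the cut $(z^1(j),\dots,z^d(j))$. The chain $(z^1,\dots,z^d,j)$ is stationary and reversible.

Epoch $i$, for $0\le i<n$, consists of the rounds at which exactly $i$ transitions have occurred. We *use* the epoch if at least $2k$ of its rounds fall in $[1,T]$. This has probability at least $c$, because epoch lengths are independent geometric variables with mean $k$.

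Call $[j,j+1)$ *visible* if both $j$ and $j+1$ are drawn in the first $k$ rounds of a used epoch. For $-r\le j<r$, this has the same probability $p$, and $p\ge c$ because $r\le k+3$. Use and visibility are independent of the states and labels of the copies.

**The losses.** Among the next $k$ rounds of a used epoch, assign $\ell=\lfloor k/d\rfloor$ to each coordinate. All other rounds have zero loss. Put $\gamma=p/(36\sqrt\ell)$.

In a round assigned to a copy with current state $z$, draw a color. The favored color of that copy's *next* transition has probability $1/3+2\gamma$, and each other color has probability $1/3-\gamma$. Suppose that the assigned coordinate of a point lies in $[z(j),z(j+1))$, where $[j,j+1)$ is visible. The point has loss 0 if $[j,j+1)$ has the drawn color, and loss 1 otherwise. All remaining points have loss $2/3$. These losses are constant on cells.

Define the *gain* as $2/3$ minus the loss. Its conditional mean is $2\gamma$ on visible favored intervals, $-\gamma$ on other visible intervals, and 0 elsewhere. By (b), the next label is uniform given the past, and the first $n$ labels are i.i.d. uniform, up to total variation errors $O(n\epsilon)$. We take $\epsilon$ so small that these errors change the regret by less than 1, and omit them.

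**The learner.** If the colors drawn for this coordinate and epoch were uniform, the learner's choice would be independent of the favored color. The conditional mean above would then average to 0. Each actual color has relative entropy at most $18\gamma^2$ from uniform. By Pinsker's inequality, the two laws of the observations are within $3\gamma\sqrt\ell$ in total variation. So the learner's expected gain per assigned round is at most $3\gamma\cdot3\gamma\sqrt\ell=p\gamma/4$.

**The comparator.** For each copy, with states $z_i$ and labels $s_i$, take the coordinate $z_n(0)$. By (a), it equals $z_i(u_i)$, where $u_n=0$ and $u_i=s_{i+1}(u_{i+1})$. Read backward, $(u_i)$ is a martingale with steps at most 1. Hence $|u_{i+1}|\le r-2$ with probability at least $3/4$.

The label $s_{i+1}$ is independent of $u_{i+1}$. So on this event, the expected gain per assigned round of epoch $i$ is $p(\frac23\cdot2\gamma-\frac13\gamma)=p\gamma$. Off this event it is at least $-p\gamma$. The overall expected gain is therefore at least $p\gamma/2$.

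Summing the difference in gains over the assigned rounds gives $R_T\ge c\,nd\ell\gamma\ge c\sqrt d\,T^{5/6}$. □

**Remark 3:** The height of the binary search tree built from the distinct values of $X_1,\dots,X_T$ lies between $\max\{H(X),H(-X)\}-1$ and $H(X)+H(-X)$. Theorem 5.2 bounds its expectation by $O(T^{2/3}\log^4T)$. On the chain of Theorem 5.3(ii) with $d=1$, the expectation is $\Omega(T^{2/3})$, since otherwise Theorem 4.1 would contradict the lower bound.

## 6 CONCLUDING REMARKS

For every tame family of cuts, reversibility alone lets a learner compete with the best cell in hindsight. For axis-parallel cuts, passing from independent to reversible sources raises the regret exponent from $1/2$ to exactly $5/6$.

Two questions remain open. *(i)* Is $5/6$ the exponent for every tame rule? Our upper bound deteriorates with $d$, but we have no example in which the true exponent does. *(ii)* How many states does a chain need in order to force regret $T^{5/6}$? Our construction uses Ramsey's theorem and is extremely large.

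## A PROOF OF LEMMA 4.4

Let $M'$ be the value of $M_n$ for the picked cuts, and use the intervals and regions in its definition. Proposition 4.3 bounds $\mathbb EM'$.

Fix a step $a$ and a name available at $a$. Condition on all the lists and on the picks up to $a$. This determines the region, and the later steps whose lists contain a crossing cut. The probability that the first $j$ of these steps all pick a non-crossing cut is at most $e^{-j/s}$. Take $j=\lceil Cs\log n\rceil$ and a union bound over the at most $n^C$ choices of the name and of $a$. □

## B PROOF OF LEMMA 4.5

We may assume that $n$ is large. Append an independent uniform mark in $[0,1]$ to every cut. A parameter $v$ orders cuts by $g(\cdot,v)$, with ties broken by the marks. Comparing two cuts is then a tame rule in dimension $d$. An *order event* for a tuple of cuts is an event determined by their relative order.

In a sequence of $m$ cuts, call $(t,r)$ with $t<r$ an *ancestor pair* if cut $r$ is below cut $t$ and no cut before $t$ lies between them. Any two approaches to the same point form an ancestor pair. Hence $H\le1+\sqrt{2A}$, where $A$ is the number of ancestor pairs.

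Let $A_\tau(v)$ be this number for $X_{\tau+1},\dots,X_{\tau+m}$ under the order $v$. Choose $V$ to maximize $\sum_{\tau<n}A_\tau(v)$, measurably by fact 3. From now on, $\tau$ is uniform on $\{0,\dots,n-1\}$ and independent of the trajectory. By Jensen's inequality, it suffices to prove

$$\mathbb EA_\tau(V)\le Cm^{15/8}\sqrt{\log m}.\tag{1}$$

**Step 1: Replacing a transition by a fresh copy.** Let $\Theta_t$ be a tuple of at most $4m$ cuts. Suppose the tuples are drawn independently given the chain, each from a law that is a fixed function of the ordered pair $(Z_{t-1},Z_t)$. Generate $\Theta'_t$ in the same way, after replacing $Z_t$ by a fresh transition from $Z_{t-1}$. We claim that, for every order event $E$ and every $N\ge2$,

$$\mathbb E\sup_v\Big|\frac1N\sum_{t=1}^N\big(\mathbb 1_E(\Theta_t,v)-\mathbb 1_E(\Theta'_t,v)\big)\Big|\le Cm^2N^{-c/2}\log N.\tag{2}$$

At step $t$, generate two further tuples with the roles of $Z_{t-1}$ and $Z_t$ exchanged. List the $O(m^2)$ comparisons within the four tuples. A uniform pick from this list is a reversible source, so Lemma 4.4 applies. On each resulting interval $[a,a']$, replace $v$ by the representative of the region. This changes at most $Cm^2\log N$ summands.

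For a fixed name available at $a$, the representative is determined by the states, tuples and picks up to step $a$. The later summands are therefore bounded martingale differences. By Azuma's inequality, with probability at least $1-1/N$, their sums over $(a,a']$ have absolute value at most $C\sqrt{(a'-a)\log N}$, for all names and intervals.

So, with probability at least $1-2/N$, the sum in (2) is at most $Cm^2M'\log N+C\sqrt{NM'\log N}$ in absolute value, for every $v$. Taking expectations proves (2).

**Step 2: Moving the root of a tree.** Let $\Gamma$ be a tree with at most $4m$ edges. To *hang* $\Gamma$ at a vertex $o$, give $o$ the state $Z_\tau$, generate the other states outward by fresh independent transitions, and draw a fresh cut on each edge. Order these cuts by $V$, and write $\mathbb P_o$ for the resulting law. Given $(Z_\tau,V)$, the order is fixed and different branches from $o$ are independent.

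We claim that, for all vertices $o,o'$ and every order event $E$,

$$|\mathbb P_o(E)-\mathbb P_{o'}(E)|\le\epsilon,\qquad\text{where }\epsilon=Cm^3n^{-c/2}\log n.\tag{3}$$

First let $o$ and $o'$ be adjacent. Let $\Theta_t$ be a copy of $\Gamma$ in which these vertices have the states $Z_{t-1}$ and $Z_t$, and everything else is generated afresh. Then $\Theta'_t$ is $\Gamma$ grown from the state $Z_{t-1}$ at $o$. By (2), the average over $t\le n$ of $\mathbb E\mathbb 1_E(\Theta_t,V)$ is within $Cm^2n^{-c/2}\log n$ of $\mathbb P_o(E)$.

Now apply (2) to the same tuples along the reversed chain $Z_n,\dots,Z_0$. By reversibility and the symmetry of the source, the fresh copy is now $\Gamma$ grown from $Z_t$ at $o'$. So the same average is equally close to $\mathbb P_{o'}(E)$, up to an additional $1/n$ for the shift in time. Summing along a path in $\Gamma$ proves (3).

Next apply (2), with $N=n/m$, to each chain $(Z_{r+im})_i$ for $0\le r<m$. Take as tuples the actual blocks of $m$ cuts. Averaging over $r$ shows that an order event for $X_{\tau+1},\dots,X_{\tau+m}$ has probability within $\epsilon$ of its probability for a path hung at its first vertex.

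The assumption on $m$ gives $\epsilon\le Cm^{-3/4}$. It therefore suffices to prove (1) for a hung path.

**Step 3: Three branches.** Put $k=\lceil m^{1/4}\rceil$. A *probe* from a vertex is the cut on the last edge of a fresh branch whose length is uniform on $\{1,\dots,m\}$. Hang a path with vertices $0,\dots,k$ at 0. Let $F_t$ be the distribution function, in the order $V$, of a probe from vertex $t$, given $V$ and the state of $t$. Then

$$\mathbb E\int(F_t-F_0)^2\,dF_0=p_{tt}-2p_{0t}+p_{00},$$

where $p_{ij}$ is the probability that independent probes from $i$ and $j$ both lie below a third probe from 0.

In each of the three terms, the probes span a tree with three legs. The leg lengths are $(\ell_1,\ell_2,\ell_3+t)$, $(\ell_1,\ell_2+t,\ell_3)$ and $(\ell_1,\ell_2,\ell_3)$ respectively, where the $\ell_i$ are independent and uniform. The last two trees are hung at their centers. By (3), the root of the first can be moved to its center at cost $\epsilon$. Shifting a uniform length by $t$ costs at most $k/m$ in total variation. Thus the displayed expectation is at most $3k/m+\epsilon\le Cm^{-3/4}$.

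The marks make the probe distributions atomless. If $|F_t-F_0|=\delta$ at some point, monotonicity on one side of that point gives $\int(F_t-F_0)^2dF_0\ge\int_0^\delta(\delta-s)^2ds=\delta^3/3$. Hence

$$\mathbb E\|F_t-F_0\|_\infty\le Cm^{-1/4}\qquad(0\le t\le k).\tag{4}$$

We use (4) as follows. Suppose an event asks that a probe lie in an interval determined by the rest of the tree. Then moving the probe to the root, from a vertex at distance at most $k$, changes the probability of the event by at most $Cm^{-1/4}$.

**Step 4: Reflection.** From the root, independently grow one edge with cut $X$, a probe $Y$, and a branch with $k$ edges. Let $\rho$ be the probability that $Y<X$ and no cut of the branch lies between them.

Consider edge $t>k$ of a hung path. The expected number of ancestor pairs $(t,r)$ is at most $m$ times the probability of the following event: a probe from vertex $t$ lies below cut $t$, with none of the preceding $k$ cuts in between. Move the root to vertex $t-1$ by (3), and move the probe to that root by (4). Summing over $t$ gives

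$$\mathbb EA\le km+m^2(\rho+Cm^{-1/4}).\tag{5}$$

By the Cauchy–Schwarz inequality, $\rho^2$ is at most the probability that $Y<X$ and *two* independent branches avoid $(Y,X)$. Shorten these branches to lengths $t$ and $k-t$. Together they form a path with vertices $0,\dots,k$ and cuts $x_1,\dots,x_k$, hung at vertex $t$. That vertex carries the probe and a side edge, whose cut we now call $X'_t$.

Let $E_t$ be the event that $Y<X'_t$, that no path cut lies between them, and that the least path cut above $X'_t$, if there is one, has index at most $t$. Exchanging the two branches shows that

$$(k+1)\rho^2\le2\sum_{t=0}^k\mathbb P_t(E_t).$$

In each term, move the root and then the probe to vertex 0. All the terms can now be realized on one tree, with one probe $Y$ at vertex 0 and a side edge at every vertex of the path. Let $N$ count the events $E_t$ that occur on this tree. Then

$$\rho^2\le2\,\mathbb EN/(k+1)+Cm^{-1/4}.$$

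To bound $N$, put $I_0=(Y,\infty)$ and $I_i=(Y,x_i)$ for $i\ge1$. Generate $Y$ first, and then the rest of the tree in path order. Given everything generated up to vertex $t<k$, the cuts $X'_t$ and $x_{t+1}$ are independent and identically distributed.

Fix $i$, and start a process at the value 1 at vertex $i$. Double it whenever a side cut falls in $I_i$, and set it to 0 when a path cut does. If each of these has conditional probability $p$, the mean multiplier is $(1+p)(1-p)\le1$. The process is therefore a nonnegative supermartingale.

Suppose that $N>j$. Let $i$ be the index of the least path cut above $Y$, or 0 if there is none. Then at least $j$ side cuts $X'_t$ with $i\le t<k$ lie in $I_i$, and no path cut does. So the process for this $i$ reaches $2^j$. Hence $\mathbb P(N>j)\le(k+1)2^{-j}$, and $\mathbb EN\le C\log m$.

It follows that $\rho^2\le Cm^{-1/4}\log m$. Substituting in (5) proves (1). □

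## C PROOF OF LEMMA 5.1

Extend the chain to all integer times. Let $P$ be its transition operator, acting on state-dependent measures by $(P\sigma)_z=\mathbb E[\sigma_{Z_1}\mid Z_0=z]$.

Round 1 contributes at most $\|\sigma\|$. Group the other rounds as $t\in(r,2r]$, where $r<m$ is a power of two. For one such group, set

$$\lambda=e^{-1/r},\qquad l_0=\max\{0,m-2r\},\qquad\nu=(1-\lambda)\sum_{l\ge0}\lambda^lP^{l_0+l}\sigma.$$

Then $\|\nu\|=\|\sigma\|$, and $\lambda^kP^k\nu\le\nu$ for every $k$. Write $\nu_t=\nu_{Z_t}$. Let $I$ be the interval of points $u<X_0$ such that none of $X_{-r},\dots,X_{-1}$ lies in $(u,X_0]$. By stationarity and the Markov property, the group contributes at most $Cr\,\mathbb E\nu_0(I)$. Summing over $r$, it suffices to show that

$$\mathbb E\nu_0(I)\le Cr^{-1/3}(\|\nu\|+1)\log^2T.\tag{6}$$

**Step 1: The measures move slowly.** Fix $s>0$. Let $F_t$ be the distribution function of $\nu_t/s$, and let $\bar\nu_t$ be the measure with distribution function $\bar F_t=\min\{F_t,1\}$. The function $\varphi(a)=1-(1-a)_+^2$ satisfies, for $a,a'\ge0$,

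$$(\min\{a',1\}-\min\{a,1\})^2\le\varphi(a)-\varphi(a')+\varphi'(a)(a'-a).$$

For $k\le r$, put $a=F_0(u)$ and $a'=F_k(u)$, integrate against $\nu_0$, and take expectations. We have $\mathbb E[a'\mid Z_0]\le\lambda^{-k}a$ and $0\le a\varphi'(a)\le1/2$. So the last term contributes at most $k\|\nu\|/r$. By reversibility, the first two terms contribute

$$\mathbb E\int\varphi(F_0)\,d(\nu-P^k\nu)_{Z_0}\le\|\nu-\lambda^kP^k\nu\|\le k\|\nu\|/r.$$

Using $\bar\nu_t\le\nu_t/s$ and reversibility once more, we obtain

$$\mathbb E\int(\bar F_k-\bar F_0)^2\,d(\bar\nu_0+\bar\nu_k)\le\frac{4k\|\nu\|}{rs}.\tag{7}$$

The function $\Psi=\bar F_k-\bar F_0$ is continuous, and $|d\Psi|\le d(\bar\nu_0+\bar\nu_k)$. On an interval $B$ with endpoints $u,u'$,

$$\int_B\Psi^2|d\Psi|\ge\tfrac13|\Psi(u')^3-\Psi(u)^3|\ge\tfrac1{12}|(\bar\nu_k-\bar\nu_0)(B)|^3.$$

So for any disjoint intervals $B$, the sum of $|(\bar\nu_k-\bar\nu_0)(B)|^3$ is at most 12 times the integral in (7).

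**Step 2: Two-sided gaps.** For $0\le t<r$, let $B_t$ be the set of $u<X_t$ such that no $X_i$ with $0\le i<r$ and $i\ne t$ lies in $(u,X_t]$. These intervals are disjoint.

Following the binary expansion of $t$, write $\bar\nu_t$ as $\bar\nu_0$ plus at most one increment $\bar\nu_{(j+1)k}-\bar\nu_{jk}$ for each power of two $k<r$. There are at most $r/k$ increments at scale $k$. Also, $\sum_t\bar\nu_0(B_t)^3\le\nu_0(\mathbb R)/s$. Minkowski's inequality and Step 1 therefore give

$$\Big(\mathbb E\sum_{t<r}\bar\nu_t(B_t)^3\Big)^{1/3}\le(1+\log_2r)\big(48\|\nu\|/s\big)^{1/3}.$$

Let $U=\bar\nu_0(I)$, and define $U'$ in the same way from $X_1,\dots,X_r$. The interval $B_t$ contains the gap below $X_t$ left by the $r$ cuts on each side of time $t$. By stationarity,

$$\mathbb E\min\{U,U'\}^3\le C\|\nu\|\log^3T/(rs).\tag{8}$$

**Step 3: One-sided gaps.** By reversibility, $U$ and $U'$ are i.i.d. given $Z_0$. Put $\beta^3=\mathbb E[\min\{U,U'\}^3\mid Z_0]$. Then $\mathbb P(U>a\mid Z_0)^2\le\beta^3/a^3$. Integrating over $a$ gives $\mathbb E[U\mid Z_0]\le3\beta$.

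The event $Q_s=\{s/2<\nu_0(\mathbb R)\le s\}$ has probability at most $2\|\nu\|/s$, and $\nu_0(I)=sU$ on it. By Hölder's inequality and (8),

$$\mathbb E[\nu_0(I)\mathbb 1_{Q_s}]\le3s\,(\mathbb E\beta^3)^{1/3}\,\mathbb P(Q_s)^{2/3}\le Cr^{-1/3}\|\nu\|\log T.$$

Masses in $[1/T,T^8]$ are covered by $O(\log T)$ dyadic values of $s$. Smaller masses contribute at most $1/T$. This proves (6). □

## D PROOF OF LEMMA 5.4

Let $A^+=A\cup\bigcup_{s\in S}s(A)$. For a strictly increasing map $\zeta:A^+\to\{1,\dots,N\}$ and a subset $I\subseteq A^+$ of size $|A|$, let $\zeta_I$ be the increasing tuple of its values on $I$. We first show that, for large $N$, there is a random $\zeta$ for which the laws of all the $\zeta_I$ are within $\epsilon/2$ of each other in total variation.

For each pair $(I,I')$, take any function $f_{I,I'}$ from tuples to $[-1,1]$. Color each tuple by the values of all these functions, rounded to a fine grid. The number of colors does not depend on $N$. For large $N$, Ramsey's theorem gives a set of size $|A^+|$ all of whose tuples have one color. The map $\zeta$ onto this set satisfies

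$$\sum_{I,I'}\big(f_{I,I'}(\zeta_I)-f_{I,I'}(\zeta_{I'})\big)\le\epsilon/2.$$

By the minimax theorem, a single distribution of $\zeta$ satisfies this inequality in expectation for all choices of the functions. Maximizing over the functions gives the claim. Rescale the values of $\zeta$ into $(0,1)$.

Draw this $\zeta$ and an independent uniform $s\in S$, and form the triple

$$(z,s,z')=(\zeta|_A,\ s,\ (\zeta\circ s)|_A).$$

With probability $1/2$, replace it by $(z',s^{-1},z)$. Property (a) holds in both cases.

The two states now have a symmetric joint law. This defines a stationary reversible chain, in which the label and the next state are drawn from their conditional law given the current state. The label is uniform. Given any label, the law of the first state is within $\epsilon/2$ of the law of $\zeta|_A$. Property (b) follows. □
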